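# CUSHION: Minimax-Optimal Latency for Accuracy-Preserving Speculation with an Exact Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Lossless speculative decoding pays for every difference between the draft and target models, including differences of wording. Reward-guided methods instead try to preserve only the target's accuracy. We determine how much latency this can save when the process reward model (PRM) is the target's value function. Latency is counted in sequential rounds, each with $n$ sampled draft rollouts and a batch of one-step candidates.

Our algorithm, CUSHION, loses at most $\varepsilon$ in expected reward and takes $O(\log(2/\varepsilon)+A/\log n)$ expected rounds. Here $A$ sums, along the output, a truncated KL divergence between the distributions of the *PRM score* of a draft step and of a target step. The bound holds for every pair of models and every $n\ge2$, uses no likelihoods, and has no other dependence on the horizon. For fixed $\varepsilon\le1/2$ it is minimax optimal up to a constant.

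For memoryless models with additive rewards, where the draft can raise the value, we also find the exact leading constant as $n\to\infty$. If the PRM has uniform error $\delta$ and $n\ge1+16/\delta$, a second algorithm attains a Hellinger version of the bound and loses at most $4\delta$ per round.

## 1. Introduction

The latency of a reasoning model is dominated by sequential calls to a large network. Speculative decoding reduces their number by letting a small draft model propose text that the large target model checks in parallel (Leviathan et al., 2023; Chen et al., 2023). Its cost is well understood: the expected number of rejections is the sum of the total variation distances between the two next-token distributions (Yin et al., 2024).

On reasoning tasks, reproducing the target's distribution is more than the user needs. Cemri et al. (2025) asked for test-time scaling methods that minimize latency while keeping accuracy. They suggested that reward-guided *soft* verification should be faster than distribution matching, and their algorithm SPECS supports this empirically.

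Their theory concerns a different quantity, the distance to a reward-tilted distribution. SPECS uses one scoring round for each of the $H$ reasoning steps, and its guarantee needs a beam width that grows with $H$ and with a two-sided likelihood ratio bound. This leaves the underlying question open:

> *How many sequential rounds does a draft model need in order to match the accuracy of a target model?*

We show that the answer is governed by two distributions on the real line: those of the value after a draft step and after a target step. If they agree at every prefix, then $O(\log(2/\varepsilon))$ rounds suffice for a trace of any length, even if the two models never write the same sentence.

Our contributions are as follows. The first three assume that the PRM is the target's exact value function.

1. **A latency bound for every pair of models (Theorem 1).** CUSHION loses at most $\varepsilon$ and takes $O(\log(2/\varepsilon)+A/\log n)$ expected rounds, where $A$ is the accumulated divergence between score distributions. It needs no coverage assumption and no knowledge of $A$.

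2. **Lower bounds (Theorem 2).** For fixed $\varepsilon\le1/2$, this rate is minimax optimal among all decoders built from sampled draft rollouts, including those that backtrack or know the instance. Moreover, for every pair of models and every notion of a step's meaning, some meaning-dependent reward forces the corresponding divergence term at tolerance $1/H$.

3. **The leading constant (Theorem 3).** At prefixes where the draft's large gains are not rare, a step costs only the relative entropy needed to cancel the draft's downward drift in value. At large width, each round supplies $(1-o(1))\log n$ nats. This is optimal on every memoryless additive instance in which the draft can raise the value.

4. **Inexact PRMs (Theorem 4).** Suppose the PRM has adversarial error at most $\delta$ and the width is at least $1+16/\delta$. Then the number of rounds is controlled by the squared Hellinger distances between the *true* value distributions. The error is paid once per round, however many steps the round produces.

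We count sequential rounds, not total computation. The constants are not optimized, and we report no experiments. Appendix A discusses earlier work and the ideas we borrow from it.

## 2. Speculative drafting above a floor

Fix a prompt. A trace consists of $H$ steps from a finite set $\mathcal A$, where a step may be a token or a block. At a prefix $y$, the target and draft draw the next step from $p(\cdot\mid y)$ and $q(\cdot\mid y)$. For a reward $r:\mathcal A^H\to[0,1]$, let
$$V(y)=\mathbb E_p[r\mid y],\qquad v=V(\emptyset).$$
Two observations guide the design. Lemmas 3–5 make them precise.

**Observation 1** (*Accuracy constrains only one scalar process*). Suppose that $V$ stays above a "floor" that starts at $v-\varepsilon$ and does not decrease in expectation. Then the expected reward is at least $v-\varepsilon$, whatever text is produced.

**Observation 2** (*Mild selection can be batched*). A policy that chooses almost uniformly among draft candidates can be simulated many steps at a time. One round of $n$ rollouts pays for about $\log n$ nats of selection.

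We call the gap between the value and the floor the *cushion*, $Z$. The task is to keep $Z$ positive with as little selection as possible.

### 2.1 The CUSHION algorithm

CUSHION simulates a stepwise policy, SELECT, by rejection sampling. Its parameters are the width $n$, the lookahead $\gamma$, the tolerance $\varepsilon\in(0,1]$, a pool size $k$, and numbers $b>0$, $L\ge2$ and $M>1$. Put $K=e^{3b}$.

> **Algorithm 1: CUSHION.** Start from $(y,Z)=(\emptyset,\varepsilon)$. Repeat until $y$ is complete.
>
> *Step I. Generate.* Draw $n$ draft rollouts of $\min(\gamma,H-|y|)$ steps from $y$. Beside each step, draw $k-1$ further draft candidates and one target candidate. Score them all.
>
> *Step II. Replay.* Run SELECT along each rollout with these candidates, forcing $J$ to be the rollout's own step. Track the product $\Lambda$ of the factors $kw_J$. Stop after the first step at which $\Lambda\ge M$, a deferral occurs, or the rollout ends. Call the result a *block*.
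>
> *Step III. Accept.* Accept each block independently with probability $\Lambda/(MK)$. Move to the final state of the first accepted block, if there is one.

### 2.2 Candidate selection: SELECT

Write $\operatorname{clip}$ for truncation to $[-1,1]$.

> **Algorithm 2: SELECT**, from the state $(y,Z)$.
>
> 1. Draw $a_0\sim p(\cdot\mid y)$ and $a_1,\dots,a_k\sim q(\cdot\mid y)$ independently.
> 2. *Handoff.* If $Z\ge V(y)$ now or at any earlier step, set $w_j=1/k$, draw $J\sim w$, and return $(ya_J,Z)$.
> 3. Set $s=V(ya_0)$ (the *sampled benchmark*) or $s=V(y)$ (the *mean benchmark*).
> 4. For $j=1,\dots,k$, set
> $$u_j=\operatorname{clip}\frac{L\,(V(ya_j)-s)}{Z},\qquad W_j=\Big(1+\frac{u_j}{L}\Big)^{bL},\qquad w_j=\frac{W_j}{\sum_iW_i}.$$
> 5. Draw $J\sim w$. If $u_J>-1$, return $(ya_J,\,Z(1+u_J/L))$. Otherwise *defer* and return $(ya_0,Z)$.

Like the selection rule of SPECS, this is a soft best-of-$k$ rule. Its weight is a power of the cushion that a candidate would leave, so selection is strong when the cushion is thin and fades as it grows.

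### 2.3 Deferrals and handoff

The target writes a step only when the selected draft step would consume at least a $1/L$ fraction of the cushion. Once $Z\ge V(y)$, the floor is at most zero and the draft finishes the trace alone.

## 3. A Theoretical Perspective on CUSHION

### 3.1 Motivation behind the weights in SELECT

Let $\overline W=\frac1k\sum_jW_j$, and let $Z'$ be the new cushion. Before the handoff, a step without deferral satisfies
$$\log(kw_J)=bL\log(Z'/Z)-\log\overline W.$$
The left side is the information spent on selection. The first term on the right telescopes over the trace to at most $bL\log(2/\varepsilon)$. This is why the horizon disappears.

It remains to bound $-\mathbb E\log\overline W$, and the bound can have no additive error, since such an error would be paid $H$ times. Two facts make this possible with as few as two draft candidates. The comparison between a candidate and a sampled benchmark is antisymmetric. Also, selection gains in proportion to the variance of the scores, which offsets the cost of their noise.

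### 3.2 Theoretical guarantees

**Definition 1** (Width-$n$ decoder). A decoder maintains a set of generated prefixes, initially $\{\emptyset\}$. In a *round*, it does the following.

- It chooses at most $n$ generated prefixes, with repetition allowed, and extends each by an independent draft rollout.
- At any prefixes on these rollouts, including their starting points, it attaches finitely many one-step candidates from either model.
- It scores everything generated.

After $R$ rounds it outputs a generated complete trace $Y$. It is *$\varepsilon$-accurate* if $\mathbb E\,r(Y)\ge v-\varepsilon$.

A round needs one batched target step and one batched PRM call. The model includes SPECS and lossless speculative decoding with sampled drafts. Our lower bounds also allow the decoder to know the instance and to choose its one-step candidates freely from the supports of $p$ and $q$.

**Notation.** Logarithms are natural, and $f(z)=z\log z-z+1$. Let $\mu_y$ and $\nu_y$ be the laws of $V(ya)$ for $a\sim q(\cdot\mid y)$ and $a\sim p(\cdot\mid y)$, respectively. For a function $d$ of prefixes, write
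$$\langle d\rangle=\mathbb E\sum_{t=0}^{H-1}d(Y_{\le t}),$$
where $Y$ is the output of the decoder under discussion. In particular, $\langle d\rangle\le A$ if the sum is at most $A$ on every trace.

**Definition 2** (Score divergence). For finitely supported laws $\mu$ and $\nu$, let
$$D_n(\nu\|\mu)=\min_{0\le\omega\le\nu,\ \omega\ll\mu}\Big\{\sum_x\mu(x)f\Big(\frac{\omega(x)}{\mu(x)}\Big)+\Big(1-\sum_x\omega(x)\Big)\log n\Big\}.$$
Set $D_n(y)=D_n(\nu_y\|\mu_y)$ and $h(y)=\sum_x\big(\sqrt{\nu_y(x)}-\sqrt{\mu_y(x)}\big)^2$.

In words, the draft imitates a part $\omega$ of the target's score law at its relative entropy cost. The target supplies the rest at the price of a round. Lemma 1 shows that
$$D_n(y)\le\min\{\mathrm{KL}(\nu_y\|\mu_y),\ 13\,h(y)\log n\}.$$

**Theorem 1** (Upper bound). *Suppose the PRM equals $V$, and let $n\ge2$. Run CUSHION with the sampled benchmark, $k=n$, $b=(\log n)/24$, $L=4800$ and $M=\sqrt n$. For all $p,q,r$, it is $\varepsilon$-accurate and*
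$$\mathbb ER=O\Big(\frac H\gamma+\log\frac2\varepsilon+\frac{\langle D_n\rangle}{\log n}\Big),$$
*with a universal constant.*

Taking $\gamma=H$ removes the first term. To account for drafting time, suppose instead that $\gamma$ draft steps take as long as the rest of a round. The display then bounds the elapsed time, and $H/\gamma$ is the time that the draft alone would need.

A *labeling* assigns each step $a$ at each prefix $y$ a label $\varphi_y(a)$, such as its meaning. Let $D_n^\varphi(y)$ be the divergence $D_n$ of the target's label law from the draft's. If $V(ya)$ depends on $a$ only through its label, then $D_n(y)\le D_n^\varphi(y)$. CUSHION therefore adapts to every such labeling without knowing it.

**Theorem 2** (Lower bounds). *Let $n\ge2$.*

*(a) For every $p$, $q$ and $\varphi$, there is a reward for which $V(ya)$ depends on $a$ only through $\varphi_y(a)$ and every $\varepsilon$-accurate width-$n$ decoder satisfies*
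$$\mathbb ER\ge\frac{\langle D_n^\varphi\rangle}{4\log(en)}-2\varepsilon H.$$

*(b) For every $A\ge0$, there is an instance with binary reward and $\sum_tD_n(y_{\le t})\le A$ on every trace, on which every $\varepsilon$-accurate width-$n$ decoder satisfies*
$$\mathbb ER\ge\frac{(1-\varepsilon)A-1}{\log(en)+A/H}.$$

**Corollary 1** (Minimax latency). *Fix $\varepsilon\in(0,1/2]$, and let $n\ge2$ and $0\le A\le H\log n$. Over instances with an exact PRM and $\sum_tD_n(y_{\le t})\le A$ on every trace, the minimax expected number of rounds of an $\varepsilon$-accurate width-$n$ decoder is $\Theta(1+A/\log n)$.*

This follows from Theorem 1 with $\gamma=H$, Theorem 2(b), and $R\ge1$.

For a particular reward, even matching the score law can be wasteful. Let $X=V(ya)-V(y)$ be the advantage of a step.

**Definition 3** (Drift cost and regularity). Let
$$c(y)=\sup_{\theta\ge0}\big\{-\log\mathbb E_{a\sim q(\cdot\mid y)}\,e^{\theta X}\big\}.$$
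For $C\ge1$, call $y$ *$C$-regular* if some $x_y\ge0$ satisfies $q(X\ge x_y\mid y)\ge1/C$, and $X\le Cx_y$ on the supports of both models.

By Gibbs duality, $c(y)$ is the least $\mathrm{KL}(\pi\|q(\cdot\mid y))$ over step laws with $\mathbb E_\pi X\ge0$. It never exceeds $\mathrm{KL}(\nu_y\|\mu_y)$, and it is zero whenever the draft has no downward drift. Regularity permits rare catastrophic mistakes, but excludes gains that are both rare and large.

**Theorem 3** (Leading constant). *Suppose the PRM equals $V$, and let $n\to\infty$.*

*(a) Fix $C$. Run CUSHION with the mean benchmark, $b=L=\sqrt{\log n}$, $k=\lceil bK^3\rceil=n^{o(1)}$ and $M=n/(K\log n)$. It is $\varepsilon$-accurate, and*
$$\mathbb ER\le(1+o(1))\Big(\Big\lceil\frac H\gamma\Big\rceil+\log\frac2\varepsilon+\frac{\langle c\,\mathbf 1_{\rm reg}\rangle}{\log n}+\langle\mathbf 1_{\rm irr}\rangle\Big).$$
*The indicators select the prefixes that are and are not $C$-regular. The $o(1)$ depends only on $C$ and $n$.*

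*(b) Suppose that $p$ and $q$ do not depend on the prefix, and that $r=\frac12+\frac1{2H}\sum_t\xi(a_t)$, where $|\xi|\le1$, $\mathbb E_p\xi=0$ and $q(\xi>0)>0$. Then $c(y)$ is a constant $c$. The least expected number of rounds of a $(1/H)$-accurate width-$n$ decoder on this instance is*
$$(1+o(1))\frac{cH}{\log n}\pm O(\log(2H)),$$
*uniformly in $H$, for fixed $p,q,\xi$.*

Theorems 1 and 3(a) are proved in Appendix B, and Theorems 2 and 3(b) in Appendix D.

**Robustness to PRM error.** CUSHION uses fine differences between scores. With an inexact PRM we use a different algorithm, REFLECT, which is described and analyzed in Appendix C.

**Theorem 4** (Inexact PRM). *Suppose the PRM $U$ satisfies $|U-V|\le\delta$ at every prefix, for a known $\delta\in(0,1]$, and let $n\ge1+16/\delta$. For all $p,q,r$, REFLECT satisfies*
$$\mathbb ER\le26\lceil H/\gamma\rceil+152\langle h\rangle,\qquad\mathbb E\,r(Y)\ge v-4\delta\,\mathbb ER,$$
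*where $h$ is computed from the true values $V$.*

With $\gamma=H$, the loss is $O(\delta(1+\langle h\rangle))$, however long the trace is.

## 4. Examples

**Three rates on one instance.** In Theorem 3(b), let $\xi=\pm1$. The target is unbiased, the draft has $\mathbb E_q\xi=-\eta$ with $0<\eta\le1/2$, and the two models use disjoint wording. Take $\varepsilon=1/H$.

| Decoder | Expected rounds |
|---|---|
| Lossless, any width | $\Omega(H)$ |
| One draft, accepted or replaced step by step | at least $\eta H/2-1$ |
| CUSHION, $n=2$ | $O(\eta^2H+\log(2H))$ |
| Optimal, $n\to\infty$ | $(1+o(1))\frac{-\log(1-\eta^2)}{2\log n}H\pm O(\log(2H))$ |

For the first row, apply Theorem 2(a) with $\varphi_y(a)=a$. A lossless decoder is $0$-accurate for every reward, and disjoint supports give $D_n^\varphi=\log(en)$.

The second row concerns decoders that scan one rollout up to a stopping time, possibly replace the last scanned step, and commit. The $H$ scanned draft steps have expected sum $-\eta H$. Each round adds at most $2$, and accuracy requires an expected sum of at least $-2$.

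The last two rows are Theorems 1 and 3(b), since here $\mathrm{KL}(\nu_y\|\mu_y)=c=-\frac12\log(1-\eta^2)$.

**Test-time scaling as the target.** The kernel $p$ may itself be a search procedure, provided that it produces a step in one round and $V$ is its value function. One example is stepwise best-of-$N$ with a large model.

Another is the tilted policy $\pi^\star_\beta$ studied by Cemri et al. (2025). For binary rewards its value function is $(1-e^{-\beta V_\beta})/(1-e^{-\beta})$, where $V_\beta$ is their KL-regularized value. A step of $\pi^\star_\beta$ can be drawn by rejection from at most $e^\beta$ large-model candidates on average. If that draw counts as one batched target step, Theorem 1 matches the accuracy of $\pi^\star_\beta$ to within $\varepsilon$, with no coverage assumption on the draft.

## 5. Conclusion

Given the target's value function, the minimax latency of preserving accuracy is set by the divergence between score distributions, divided by the logarithm of the width. Soft verification can therefore be faster than lossless verification by an unbounded factor. By Theorem 2(a), however, every pair of models also has a reward for which, at tolerance $1/H$, the full step-level divergence must be paid.

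Several questions remain. We do not know whether the additive $\log(2/\varepsilon)$ is necessary at constant width, or whether Theorem 4 is optimal. Our divergences are measured along the decoder's own output, which can differ from typical target traces. Finally, a round in Theorem 1 uses up to $n^2\gamma$ draft steps and $n\gamma$ target steps, so a practical version would need less parallel work and smaller constants.

## Appendix A. Related work

**Reward-guided speculation.** SPECS and guided speculative inference (Geuter et al., 2025) approximate a tilted distribution by soft best-of-$n$ selection (Verdun et al., 2025). Liao et al. (2025) threshold the PRM score. Wang et al. (2025) prove a stepwise quality guarantee under a Gaussian score model. These methods score one step per round. We are not aware of earlier matching bounds on the number of rounds needed to preserve accuracy.

We borrow three design ideas. Comparing the scores of a draft step and a target step is the oracle rule of Maheswaran et al. (2025). Drawing target steps in parallel along a draft rollout appears in Fu et al. (2025). Running a derived policy speculatively appears in Narasimhan et al. (2024).

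**Lossless speculation.** Sun et al. (2025) show that verifying a block jointly improves on verifying its tokens in order. Kobus and Gündüz (2025), Pankratov and Alistarh (2025), and Pan (2026) relate accepted length to the logarithm of the draft budget, through token-level entropies and divergences.

The exchange of $\log n$ nats for $n$ samples is familiar from that work, from relative entropy coding (Havasi et al., 2019), and from best-of-$n$ (Beirami et al., 2024). Lemmas 5 and 6 are versions of it. What is new here is a policy whose information cost depends only on the score laws, and which needs only samples from them.

**Imperfect value functions.** Rohatgi et al. (2025) and Golowich et al. (2026) sample tilted distributions using approximate values, with at least $H$ sequential stages. Their distributional goal is stronger than ours.

**Mathematical finance.** The floor and cushion come from portfolio insurance (Black and Perold, 1992). The cost $c(y)$ is a Cramér rate. It is also a one-step, one-sided form of the cost of the minimal entropy martingale measure (Frittelli, 2000).

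## Appendix B. Theoretical guarantees for CUSHION

**Notation.** Let $\zeta(u)=L\log(1+u/L)$, so that $W_j=e^{b\zeta(u_j)}$. For $|u|\le1$ and $L\ge2$,
$$u-u^2/L\le\zeta(u)\le u.\tag{1}$$
Thus $\zeta$ varies by at most $3$, any two weights are within a factor $K$, and $kw_j\le K$. We also use the elementary inequalities
$$(\sqrt z-1)^2\le f(z)\le(z-1)^2,\qquad zg-(e^g-1)\le f(z).\tag{2}$$

### B.1 Warm-up: two inequalities

**Lemma 1** (Properties of $D_n$).

1. *$D_n(\nu\|\mu)$ is at most $\mathrm{KL}(\nu\|\mu)$ and at most $13\log n\sum(\sqrt\nu-\sqrt\mu)^2$. It does not increase when the same map is applied to both laws.*
2. *If $g\le\log n$, then $\mathbb E_\nu g-\mathbb E_\mu(e^g-1)\le D_n(\nu\|\mu)$.*
3. *If $0\le\rho\le2$ and $\mathbb E_\nu\rho=1$, then $D_n(\rho\nu\|\mu)\le4D_n(\nu\|\mu)+2\mathbb E_\nu(\rho-1)^2$.*

*Proof.* (1) For the KL bound, take $\omega=\nu$. For the Hellinger bound, take $\omega=\nu$ where $\nu\le4\mu$ and $\omega=\mu$ elsewhere. Points of the first kind contribute at most $9(\sqrt\nu-\sqrt\mu)^2$, by (2). The others contribute $(\nu-\mu)\log n\le3(\sqrt\nu-\sqrt\mu)^2\log n$. Now use $9\le13\log2$. For the last claim, push $\omega$ forward and apply the log-sum inequality.

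(2) For feasible $\omega$, we have $\mathbb E_\nu g\le\sum\omega g+(1-\sum\omega)\log n$. Apply the last inequality in (2) with $z=\omega/\mu$.

(3) Let $\omega$ be optimal, and put $\ell=\omega/\mu$. Direct expansion gives
$$f(\rho\ell)=\rho f(\ell)+\ell f(\rho)+(\rho-1)(\ell-1).$$
Since $|\rho-1|\le1$ and $\sqrt\ell+1\le2\sqrt\ell+|\sqrt\ell-1|$,
$$|\rho-1||\ell-1|\le\ell(\rho-1)^2+2(\sqrt\ell-1)^2.$$
By (2), it follows that $f(\rho\ell)\le4f(\ell)+2\ell(\rho-1)^2$. The measure $\rho\omega$ is feasible for $\rho\nu$, and its missing mass is $\sum\rho(\nu-\omega)\le2(1-\sum\omega)$. Summing proves the claim. ∎

The next lemma accounts for a finite pool without any additive error.

**Lemma 2** (Finite pools). *Let $W_1,\dots,W_k$ be independent copies of a positive variable $W$ whose values are within a factor $K$ of each other. If $0<\lambda<1$ and $k\ge K^3/(1-\lambda)$, then*
$$\mathbb E\log\overline W\ge\lambda^{-1}\log\mathbb EW^\lambda.$$

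*Proof.* Scale so that $\mathbb EW=1$. Then $W$ and $\overline W$ lie in $[1/K,K]$. On this interval $z-1-\log z\le K(z-1)^2/2$, so
$$\mathbb E\log\overline W\ge-\frac{K\operatorname{Var}W}{2k}.$$
On the same interval, Taylor's theorem gives $z^\lambda\le1+\lambda(z-1)-\lambda(1-\lambda)(z-1)^2/(2K^2)$. Hence
$$\lambda^{-1}\log\mathbb EW^\lambda\le-\frac{(1-\lambda)\operatorname{Var}W}{2K^2}.$$
The condition on $k$ orders these two bounds as required. ∎

### B.2 The stepwise policy

Consider $H$ successive applications of SELECT from $(\emptyset,\varepsilon)$. Let $T$ be the number of steps before the handoff, with $T=H$ if there is none. Let $N$ be the expected number of deferrals, and let
$$\mathcal I=\mathbb E\sum_{\text{steps}}\log(kw_J).$$

**Lemma 3** (Accuracy). *With either benchmark, the expected final reward is at least $v-\varepsilon$.*

*Proof.* Consider the floor $F=V(y)-Z$ before time $T$. If $u_J>-1$, then $u_J$ was not clipped from below. Thus $Z'-Z\le V(ya_J)-s$, and $F'\ge s-Z$. After a deferral, $F'=V(ya_0)-Z$.

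With the sampled benchmark, $F'\ge V(ya_0)-Z$ in both cases. With the mean benchmark, the deferral event is independent of $a_0$. Since $\mathbb EV(ya_0)=V(y)$, the floor is a submartingale up to time $T$ under either benchmark. So $\mathbb EF_T\ge v-\varepsilon$.

Finally, $r(Y)\ge F_T$. After a handoff we have $F_T\le0$, and otherwise $F_T=r(Y)-Z_T$. ∎

**Lemma 4** (Information budget). *Let $d\ge0$ satisfy $\mathbb E[\log\overline W\mid y,Z]\ge-d(y)$ at every state before the handoff. Then*
$$\mathcal I+bN\le bL\log(2/\varepsilon)+\langle d\rangle.$$

*Proof.* Before the handoff, $\log(kw_J)=b\zeta(u_J)-\log\overline W$. Without a deferral, $\zeta(u_J)=L\log(Z'/Z)$. With one, $\zeta(u_J)\le-1$ and $Z'=Z$. In both cases,
$$\log(kw_J)+b\,\mathbf 1\{\text{deferral}\}\le bL\log(Z'/Z)-\log\overline W.$$
After the handoff the left side is zero. Every update starts from $Z<V(y)\le1$, so $Z_T\le2$. Sum over the first $T$ steps and take expectations. ∎

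### B.3 From information to rounds

Let $\psi(z)=f(z)/z=\log z-1+1/z$, which is increasing on $[1,\infty)$.

**Lemma 5** (Simulation). *The output of CUSHION has the law of the stepwise policy's output, and*
$$\mathbb ER\le\frac{\lceil H/\gamma\rceil+N+\mathcal I/\psi(M)}{1-e^{-n/(MK)}}.$$

*Proof.* Fix the starting state of a block. Let $\mathsf P$ be the law of a block generated by SELECT. Let $\mathsf Q$ be its law when each $J$ is chosen uniformly instead. The draft candidates are exchangeable, so Steps I and II produce $n$ independent blocks from $\mathsf Q$, up to the order of the candidates.

A block ends at a bounded stopping time, so $d\mathsf P/d\mathsf Q=\Lambda$. Also $\Lambda\le MK$. Step III is therefore exact rejection sampling from $\mathsf P$. From every state, it succeeds with probability
$$1-\big(1-1/(MK)\big)^n\ge1-e^{-n/(MK)}.$$
By the strong Markov property, the concatenated blocks have the law of the stepwise policy.

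It remains to count these blocks. At most $\lceil H/\gamma\rceil$ of them reach the end of their rollout, and on average $N$ end in a deferral. For the others, $f\ge0$ gives
$$\mathbb E_{\mathsf P}\log\Lambda=\mathbb E_{\mathsf Q}f(\Lambda)\ge\psi(M)\,\mathsf P(\Lambda\ge M).$$
The left sides sum in expectation to $\mathcal I$. So on average at most $\mathcal I/\psi(M)$ blocks end with $\Lambda\ge M$. ∎

### B.4 Proof of Theorem 1

Accuracy follows from Lemmas 3 and 5. For the latency, we show that at every state
$$\mathbb E\log\overline W\ge-16D_n(y).\tag{3}$$
Fix $(y,Z)$ and drop $y$ from the notation. Put $u(x,s)=\operatorname{clip}(L(x-s)/Z)$, and define
$$m(s)=\mathbb E_{x\sim\nu}\,u(x,s),\qquad\mathcal V(s)=\operatorname{Var}_{x\sim\nu}u(x,s).$$

*Antisymmetry.* Let $x$ and $s$ be independent with law $\nu$. Since $u(x,s)=-u(s,x)$, we have $\mathbb Em=0$ and $\mathbb E[u\mid x]=-m(x)$. Therefore
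$$0\le\mathbb E\big(u(x,s)-m(s)+m(x)\big)^2=\mathbb Eu^2-2\mathbb Em^2.$$
As $\mathbb E\mathcal V=\mathbb Eu^2-\mathbb Em^2$, this gives
$$\mathbb Eu^2\le2\,\mathbb E\mathcal V.\tag{4}$$

*A fixed benchmark.* Condition on $s$. The draft scores are independent with law $\mu$. Here $K^3=n^{3/8}\le3n/4$, so Lemma 2 applies with $\lambda=1/4$.

The function $g=b\zeta/4-\log\mathbb E_\mu e^{b\zeta/4}$ satisfies $g\le3b/4\le\log n$ and $\mathbb E_\mu e^g=1$. By Lemma 1(2), every law $\pi$ therefore satisfies
$$\mathbb E[\log\overline W\mid s]\ge4\log\mathbb E_\mu e^{b\zeta/4}\ge b\,\mathbb E_\pi\zeta-4D_n(\pi\|\mu).\tag{5}$$

Let $\tau=1/600$, and choose $\pi=\rho\nu$ with $\rho(x)=1+\tau(u(x,s)-m(s))\in[0,2]$. By (1) and Lemma 1(3),
$$\mathbb E_\pi\zeta\ge m(s)+\tau\mathcal V(s)-\frac2L\,\mathbb E_{x\sim\nu}u(x,s)^2,$$
$$D_n(\pi\|\mu)\le4D_n(\nu\|\mu)+2\tau^2\mathcal V(s).$$

*Averaging.* The sampled benchmark has law $\nu$. Substitute these bounds in (5), average over $s$, and use $\mathbb Em=0$ and (4):
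$$\mathbb E\log\overline W\ge\Big(b\tau-\frac{4b}L-8\tau^2\Big)\mathbb E\mathcal V-16D_n(\nu\|\mu).$$
We have $4/L=\tau/2$ and $b\ge(\log2)/24>16\tau$. The coefficient of $\mathbb E\mathcal V$ is thus nonnegative, which proves (3).

*Counting rounds.* The function $z\mapsto\psi(e^z)$ is convex and vanishes at zero, so $\psi(e^z)/z$ is increasing. This ratio exceeds $1/12$ at $z=(\log2)/2$. Hence $\psi(\sqrt n)\ge b$. Also $MK=n^{5/8}\le n$. Lemmas 4 and 5 now give
$$(1-e^{-1})\,\mathbb ER\le\Big\lceil\frac H\gamma\Big\rceil+4800\log\frac2\varepsilon+\frac{384\langle D_n\rangle}{\log n}.\qquad∎$$

### B.5 Proof of Theorem 3(a)

Accuracy again follows from Lemmas 3 and 5. Take $n$ large in terms of $C$, and first consider a state before the handoff whose prefix is $C$-regular. Write $c=c(y)$. Since $q(X\ge0\mid y)\ge1/C$, we have $c\le\log C$.

*Information.* We claim that
$$\mathbb E\log\overline W\ge-(1+o(1))\,c.\tag{6}$$
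Apply Lemma 2 with $\lambda=1-1/b$, and put $b'=b-1$. It then suffices to prove the same lower bound for $\log\mathbb Ee^{b'\zeta(u)}$, where $u=\operatorname{clip}(LX/Z)$.

Suppose that $LCx_y\ge Z$. With probability at least $1/C$, we have $u\ge1/C$ and hence $\zeta(u)\ge1/(2C)$. So $\mathbb Ee^{b'\zeta}\ge e^{b'/(2C)}/C\ge1$, as required.

Otherwise $u$ is never clipped from above, so $u\ge LX/Z$. Put $\alpha=1-2/L$. For $|u|\le1$,
$$e^{b'\zeta(u)}-1\ge(e^{\alpha b'u}-1)/\alpha.\tag{7}$$
To see this, note that both sides vanish at zero, and that the logarithm of the ratio of their derivatives is
$$(b'-1/L)\,\zeta(u)-\alpha b'u.$$
For $u<0$ this is nonpositive, because $\zeta(u)\le u$ and $b'-1/L\ge\alpha b'$. For $u>0$ it is nonnegative, because $\zeta(u)\ge(1-1/L)u$ and $b'\ge1$. This proves (7).

The definition of $c$ gives $\mathbb Ee^{\alpha b'u}\ge e^{-c}$. By (7),
$$\mathbb Ee^{b'\zeta}\ge1-\frac{1-e^{-c}}\alpha=e^{-c}\big[1-(\alpha^{-1}-1)(e^c-1)\big].$$
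Since $e^c-1\le Cc$, $c\le\log C$ and $\alpha\to1$, this proves (6).

*Deferrals.* Let $\kappa=\Pr(u_1=-1)$. Let $E$ be the event that at least $k/(2C)$ of the candidates $2,\dots,k$ have $X\ge0$. It is independent of candidate $1$, and Hoeffding's inequality gives
$$\Pr(E^c)\le\varrho:=e^{-(k-1)/(8C^2)}.$$
On $E$ we have $\overline W\ge1/(2C)$, so $u_1=-1$ implies $kw_1\le2Ce^{-b}$. By symmetry among the candidates,
$$\Pr(\text{deferral})=\mathbb E[kw_1\mathbf 1\{u_1=-1\}]\le\kappa(2Ce^{-b}+K\varrho),$$
$$\mathbb E\log(kw_J)=\mathbb Ef(kw_1)\ge\kappa(1-\varrho)f(2Ce^{-b})\ge\kappa/2.$$
Both $e^{-b}$ and $K\varrho$ are $o(1/\log n)$. The deferral probability is therefore at most $o(1/\log n)\cdot\mathbb E\log(kw_J)$.

*Counting rounds.* At an irregular prefix, $\log\overline W\ge-3b$ and there is at most one deferral. The conditional mean of $\log(kw_J)$ is nonnegative at every state. Using Lemma 4 and $bL=\log n$, we obtain
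$$N\le o(1/\log n)\,\mathcal I+\langle\mathbf 1_{\rm irr}\rangle,$$
$$\mathcal I\le\log n\,\log(2/\varepsilon)+(1+o(1))\langle c\,\mathbf 1_{\rm reg}\rangle+3b\langle\mathbf 1_{\rm irr}\rangle.$$
Finally, $\psi(M)=(1-o(1))\log n$ and $e^{-n/(MK)}=1/n$. Lemma 5 completes the proof. ∎

## Appendix C. Robustness to a misspecified PRM

REFLECT uses the best gain it can see to pay for an equally large loss.

> **Algorithm 3: REFLECT.** Start from $y=\emptyset$. Repeat until $y$ is complete.
>
> 1. Draw $n$ draft rollouts of $\min(\gamma,H-|y|)$ steps from $y$, with one target candidate beside each step. Call one rollout *main* and the others *scouts*.
> 2. Let $y^+$ maximize $U$ over $y$, the scouts' prefixes, and their target candidates. Put $G=U(y^+)-U(y)\ge0$.
> 3. Toss a fair coin. On heads, move to $y^+$.
> 4. On tails, follow the main rollout to its first step with score below $U(y)-G-4\delta$. Replace that step by the target candidate beside it, and stop there. If there is no such step, keep the whole rollout.

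**Proof of Theorem 4.**

*Latency.* Fix the current prefix $y$. Let $\Gamma\in[0,1]$ be the largest true gain $V(\cdot)-V(y)$ over one rollout, its starting point, and its target candidates. Let $\Delta_0$ be the least point in the support of $\Gamma$ with $\Pr(\Gamma>\Delta_0)\le\delta/16$. Put $\Delta=\max(\Delta_0,\delta)$.

By minimality, $\Pr(\Gamma\ge\Delta_0)>\delta/16$. So with probability at least $1-1/e$, some scout attains a true gain of at least $\Delta_0$. In that case
$$G+2\delta\ge\Delta.\tag{8}$$

Let $y_0=y,y_1,\dots$ be the prefixes on the main rollout, and put $S_t=(V(y_t)-V(y))/\Delta$. Let $\sigma$ be the first $t\ge1$ at which one of the following holds:

- $|S_t|>1$;
- the target candidate at $y_{t-1}$ has value above $V(y)+\Delta$;
- the rollout ends.

Write $\mathsf{End}$ for the event that the rollout ends at $\sigma$, and put $Q=\sum_{t\le\sigma}h(y_{t-1})$. We claim that
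$$48\,\mathbb EQ+8\Pr(\mathsf{End})\ge1.\tag{9}$$

Condition on the history before a step $t\le\sigma$, and evaluate $\mu$, $\nu$ and $h$ at $y_{t-1}$. Define
$$g(x)=\operatorname{clip}\frac{x-V(y)}\Delta-S_{t-1}\in[-2,2].$$
Let $\pi_t$ be the conditional probability of the second stopping event. Without clipping, $g$ would have mean zero under $\nu$. Clipping from above removes at most $1/\delta$, and only on that event. Hence $\mathbb E_\nu g\ge-\pi_t/\delta$.

Write $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$. Cauchy–Schwarz then gives
$$|\mathbb E_\mu g-\mathbb E_\nu g|\le2\sqrt{h\,\mathbb E_\mu g^2}+2h.$$
The process $P_t=(1+\operatorname{clip}S_t)^2$ has increment $2(1+S_{t-1})g+g^2$, and $0\le2(1+S_{t-1})\le4$. The conditional mean of this increment is therefore at least
$$\mathbb E_\mu g^2-8\sqrt{h\,\mathbb E_\mu g^2}-8h-4\pi_t/\delta\ \ge\ -24h-4\pi_t/\delta.$$
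The second stopping event occurs at most once up to time $\sigma$, and it implies $\Gamma>\Delta$. Thus $\mathbb E\sum_{t\le\sigma}\pi_t\le\delta/16$. Since $P_0=1$,
$$\mathbb EP_\sigma\ge3/4-24\,\mathbb EQ.$$
On the other hand, $P_\sigma\le4$, and $P_\sigma=0$ unless $\Gamma>\Delta$ or $\mathsf{End}$ occurs. Hence $\mathbb EP_\sigma\le1/4+4\Pr(\mathsf{End})$. This proves (9).

With probability at least $(1-1/e)/2>0.316$, independently of the main rollout and its candidates, (8) holds and the coin shows tails. Then every $t<\sigma$ satisfies
$$U(y_t)\ge U(y)-\Delta-2\delta\ge U(y)-G-4\delta.$$
So the output passes through $y_0,\dots,y_{\sigma-1}$, and the round advances at least $\sigma$ steps. On $\mathsf{End}$ it advances a full rollout length, which can happen at most $\lceil H/\gamma\rceil$ times in total.

Different rounds advance through disjoint parts of the output. Summing (9) over rounds gives
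$$0.316\,\mathbb ER\le48\langle h\rangle+8\lceil H/\gamma\rceil,$$
which implies the latency bound.

*Accuracy.* Condition on the scouts and on the main rollout's draft steps. On heads, the true value rises by at least $G-2\delta$. On tails, the retained draft prefix loses at most $G+6\delta$. The appended target candidate played no part in choosing that prefix, so it preserves the value in expectation.

Each round therefore loses at most $4\delta$ in conditional expectation. Since $\mathbb ER<\infty$, summing over rounds gives $\mathbb E\,r(Y)\ge v-4\delta\,\mathbb ER$. ∎

## Appendix D. Lower bounds: proofs of Theorems 2 and 3(b)

**Lemma 6** (Progress per round). *Let $\Phi>0$ be a function of prefixes with $\Phi(\emptyset)=1$, and let $B\ge0$. Suppose that for all $y$ and $a$,*
$$\mathbb E_{a'\sim q(\cdot\mid y)}\Phi(ya')\le\Phi(y),\qquad\Phi(ya)\le e^B\Phi(y).$$
*Then every width-$n$ decoder satisfies $\mathbb E\log\Phi(Y)\le(B+\log(en))\,\mathbb ER$.*

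*Proof.* Let $\Phi^*$ be the largest value of $\Phi$ on the prefixes generated before a round. Along each new rollout, $\Phi$ is a positive supermartingale that starts at most at $\Phi^*$. By the maximal inequality and a union bound, some rollout reaches $e^z\Phi^*$ with probability at most $ne^{-z}$.

One-step candidates contribute a further factor of at most $e^B$. The conditional expected increase of $\log\Phi^*$ in a round is therefore at most
$$B+\int_0^\infty\min(1,ne^{-z})\,dz=B+\log(en).$$
The event $\{R\ge i\}$ is determined before round $i$, and $Y$ is a generated prefix. Summing over rounds proves the lemma. ∎

### D.1 Proof of Theorem 2(a)

At a prefix $y$, let $\mu$ and $\nu$ now denote the label laws. Let $g$ be $\log(\nu/\mu)$ truncated to $[-2,\log n]$, with $g=\log n$ where $\mu=0$. Put
$$d(y)=\mathbb E_\nu g-\mathbb E_\mu(e^g-1).$$

Compare $d(y)$, label by label, with the objective of Definition 2 at $\omega=\min(\nu,n\mu)$. The terms agree wherever $\nu\ge e^{-2}\mu$. At any other label, the term in $d(y)$ is at least $(1-3e^{-2})\mu\ge\mu/2$, while the term in the objective is at most $\mu$. Hence $d(y)\ge D_n^\varphi(y)/2$.

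Let $X_y(a)=g(\varphi_y(a))-\mathbb E_\nu g$, and define
$$r(a_1\cdots a_H)=\frac12+\frac{\sum_tX_{a_1\cdots a_{t-1}}(a_t)}{2H(2+\log n)}\in[0,1].$$
Each summand has conditional mean zero under the target. So $V$ is given by the partial sums, $v=1/2$, and $V(ya)$ depends on $a$ only through its label.

Define $\Phi(\emptyset)=1$ and
$$\frac{\Phi(ya)}{\Phi(y)}=e^{X_y(a)+d(y)}=\exp\big(g(\varphi_y(a))+1-\mathbb E_\mu e^g\big).$$
This ratio is at most $en$. Its draft mean is $ze^{1-z}\le1$, where $z=\mathbb E_\mu e^g$. Lemma 6 with $B=\log(en)$, together with $\varepsilon$-accuracy, gives
$$2\log(en)\,\mathbb ER\ge\mathbb E\log\Phi(Y)\ge\tfrac12\langle D_n^\varphi\rangle-2\varepsilon H(2+\log n).$$
Divide by $2\log(en)$. ∎

### D.2 Proof of Theorem 2(b)

There are two steps, good and bad. The target always takes the good one, and the draft takes it with probability $e^{-A/H}$. The reward is $1$ if every step is good and $0$ otherwise.

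Then $V(y)$ is the indicator that $y$ contains no bad step, and $D_n(y)\le\mathrm{KL}(\nu_y\|\mu_y)\le A/H$. The function
$$\Phi(y)=\tfrac12\big(1+e^{A|y|/H}V(y)\big)$$
satisfies the conditions of Lemma 6 with $B=A/H$. An $\varepsilon$-accurate decoder has $\mathbb E\log\Phi(Y)\ge(1-\varepsilon)A-\log2$. ∎

### D.3 Proof of Theorem 3(b)

Here $X=\xi(a)/(2H)$, so $c=\sup_{\theta\ge0}\{-\log\mathbb E_qe^{\theta\xi}\}$. Because $q(\xi>0)>0$, the supremum is attained at a finite $\theta$. For the same reason, every prefix is $C$-regular for some $C$ independent of $H$. Theorem 3(a) with $\gamma=H$ and $\varepsilon=1/H$ gives the upper bound.

For the lower bound, apply Lemma 6 to
$$\Phi(a_1\cdots a_t)=\exp\Big(ct+\theta\sum_{i\le t}\xi(a_i)\Big),$$
with $B=\theta+c$. A $(1/H)$-accurate decoder has $\mathbb E\sum_t\xi(a_t)\ge-2$. Therefore
$$\mathbb ER\ge\frac{cH-2\theta}{\log(en)+\theta+c}.\qquad∎$$
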